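\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\Eg}{\mathbb{E}}
\newcommand{\Pg}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\wh}{\widehat{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sB}{\mathsf{B}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{{\rm({\it\theenumi}\/)}}

\begin{document}

\title{About the breakdown of the risk-sensitive filter under nonsingular exponential quadratic criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Risk-Sensitive filter of a centered Gaussian signal is evaluated with the risk-averse Linear Exponential Gaussian criterion. For constant coefficients and signals of small variance, we find the exact signal strength beyond which its risk can be infinite. This threshold is zero in an explicit range of parameters. For signals whose past--future covariance has rank at most $n$, its logarithmic risk is optimal up to a constant factor if the risk parameter is at most $1/(30n^2)$ times a value for which both filtering problems are well posed. For constant coefficients $1/(11n)$ suffices. Examples with infinite risk show that both powers of $n$ are sharp.
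\end{abstract}

\section{Introduction}

An exponential criterion can be used to define a filter in two ways. The linear exponential Gaussian (LEG) filter minimizes the criterion over a whole time interval, whereas the risk-sensitive (RS) filter minimizes it at each instant, the earlier estimates being frozen. See, \textit{e.g.}, Whittle \cite{whittle}, Speyer \textit{et al.} \cite{speyer} and Moore \textit{et al.} \cite{moore}. Kleptsyna, Le Breton and Viot proved in \cite{KLV08} that the two filters agree when the quadratic form in the exponent is singular. In \cite{KLV} they computed both filters for a nonsingular form and a scalar Gauss-Markov signal, and the RS filter for any continuous Gaussian signal. They also gave a risk-preferring example in which the filters differ (see \cite{KLV09} for discrete time). That example does not say how much is lost by using the RS filter, and we know of no published estimate of this loss. Here we determine, in the risk-averse case, when it can be infinite.

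Throughout, $X=(X_t,\,0\le t\le T)$ is a real, centered, continuous Gaussian signal with covariance $K(t,s)$. It is observed through
$$
dY_t=A_tX_t\,dt+d\widetilde B_t,\qquad Y_0=0,
$$
where $\widetilde B$ is a standard Brownian motion independent of $X$. The \emph{coefficients} are $A_t$ and a nonnegative definite symmetric $2\times2$ matrix $\Lambda_t$ with $\Lambda_{22}(t)>0$. Both are deterministic and continuous. We write $\Lambda[x,h]=\Lambda_{11}x^2+2\Lambda_{12}xh+\Lambda_{22}h^2$ and always take $\mu>0$.

The \emph{risk} of a continuous process $h$ adapted to the filtration $(\mathcal Y_t)$ of $Y$, and the value of the \emph{LEG problem}, are
$$
\RR_\mu(h)=\Eg\exp\Big\{\frac\mu2\int_0^T\Lambda_s[X_s,h_s]\,ds\Big\},\qquad \RR^*_\mu=\inf_h\RR_\mu(h).
$$
As in \cite{KLV}, the \emph{RS filter} is defined by the recursion
\begin{equation}\label{RS}
\wh_t=\mathop{\rm argmin}_{y\in\mathcal Y_t}\Eg\Big[\exp\Big\{\frac\mu2\Lambda_t[X_t,y]+\frac\mu2\int_0^t\Lambda_s[X_s,\wh_s]\,ds\Big\}\Big|\,\mathcal Y_t\Big].
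\end{equation}
The results are expressed through the functions
$$
\theta=\mu\frac{\Lambda_{12}^2}{\Lambda_{22}},\qquad \delta=\mu\frac{\det\Lambda}{\Lambda_{22}},\qquad \lambda=\theta+\delta=\mu\Lambda_{11},\qquad \beta=A^2-\lambda .
$$
Kernels are identified with integral operators on $L^2[0,T]$, and functions with multiplication operators. The operator and Hilbert-Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. A kernel $M(t,s)$ is \emph{causal} if it vanishes for $s>t$. Let $P_t$ be the projection onto $L^2[0,t]$ and $P_t^\perp=I-P_t$. The operators $P_t^\perp MP_t$ are called the \emph{blocks} of $M$.

A first question is whether the RS filter has finite risk at least for weak signals. Let the coefficients be constant, with $\theta\delta>0$. We show that if
\begin{equation}\label{band}
|\sqrt\theta-\sqrt\delta|<|A|<\sqrt\theta+\sqrt\delta ,
\end{equation}
then $\RR_\mu(\wh)=\infty$ for suitable horizons and signals with $\|K\|$ and $\sup_tK(t,t)$ as small as desired. For such signals even the filter $h\equiv0$ has finite risk. If $|A|$ lies outside the closure of the interval in \eqref{band}, this cannot happen on any horizon. For the coefficients of the example in \cite{KLV},
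\begin{equation}\label{star}
A=1,\qquad \Lambda=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},
\end{equation}
condition \eqref{band} reads $\mu>1/4$. These facts follow from an exact threshold for $\|K\|$, valid for signals of small variance (Propositions \ref{safe} and \ref{unsafe}).

A second question is how complex the signal must be. We say that $X$ has \emph{order at most $n$} if all blocks of $K$ have rank at most $n$. This holds for any linear output of an $n$-dimensional linear stochastic differential equation. In particular the Markov model of \cite{KLV} has order one. Suppose that both filtering problems are well posed for the larger parameter $\mu/r$. We prove that, with an absolute constant $C$,
$$
\ln\RR_\mu(\wh)\le(1+Cn^2r)\ln\RR^*_\mu\qquad\text{if } r\le\frac1{30n^2},
$$
while for large $n$ the left side can be infinite with $r\le3500/n^2$ (Propositions \ref{order} and \ref{exvar}). For constant coefficients the corresponding bounds on $r$ are $1/(11n)$ and $25/n$ (Propositions \ref{order} and \ref{exstat}). The numerical constants are not optimized.

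Section \ref{S2} gives a formula for the risk of the RS filter. The upper bounds are derived from it in Section \ref{S3}. Section \ref{S4} contains the examples which show that they are sharp.

\section{Representation of the risk of the RS filter}\label{S2}

Write $x_t$ for $X_t$ regarded as a vector of the Gaussian Hilbert space spanned by $X$, and set
$$
S_t=I+\int_0^t\beta_s\,x_s\otimes x_s\,ds .
$$
When all $S_t$ are positive definite, define a causal kernel and its diagonal by
$$
\gamma(t,s)=\langle x_t,S_s^{-1}x_s\rangle\quad(s\le t),\qquad g_t=\gamma(t,t)\ge0 .
$$
Since $\frac{d}{dt}S_t^{-1}=-\beta_t(S_t^{-1}x_t)\otimes(S_t^{-1}x_t)$, this kernel is a continuous solution of the Riccati-Volterra equation of \cite{KLV},
\begin{equation}\label{RV}
\gamma(t,s)+\int_0^s\gamma(t,\tau)\beta_\tau\gamma(s,\tau)\,d\tau=K(t,s),\qquad s\le t .
\end{equation}
By Gronwall's lemma it is the only bounded solution. In operator form,
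\begin{equation}\label{RVop}
K=\gamma+\gamma^*+\gamma\beta\gamma^* .
\end{equation}
We work under the following condition:
\begin{enumerate}
\item[$(C_\mu)$] for every $t\le T$, $S_t$ is positive definite and $\lambda_tg_t<1$.
\end{enumerate}
It says that the Gaussian integrals in \eqref{RS} converge, and it implies the hypotheses of \cite[Proposition 4]{KLV}. We call $\mu$ \emph{admissible} if $(C_\mu)$ holds and $\RR^*_\mu<\infty$. This is what ``both problems are well posed'' means above.

Put
$$
u=\frac{1-\lambda g}{1-\delta g},\qquad v=1+\frac{\theta\delta g^2}{(1-\delta g)^2},\qquad \alpha=\sup_t\lambda_tg_t,
$$
$$
\Gamma=\delta^{1/2}\gamma\delta^{1/2},\qquad H=\delta^{1/2}\gamma A,\qquad \Xi=(I-\Gamma u)v^{-1/2},\qquad \TT=\Xi^{-1}H,
$$
$$
Q=\delta^{1/2}(K+\gamma\theta\gamma^*)\delta^{1/2}.
$$

\begin{prop}\label{rep}
Let $(C_\mu)$ hold. Then $\RR_\mu(\wh)$ is finite if and only if $\|\TT\|<1$, and in that case
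\begin{equation}\label{risk}
2\ln\RR_\mu(\wh)=\int_0^T\lambda_tg_t\,dt-\ln\det(I-\TT\TT^*).
\end{equation}
If moreover $\alpha\le1/2$, then the risk is finite when $\|Q\|<1-4\alpha(1+\|\Gamma\|)^2$ and infinite when $\|Q\|>1+4\alpha(1+\|\Gamma\|)^2$.
\end{prop}

\begin{rem}
\begin{enumerate}
\item In the singular case $\delta=0$, so $\TT=0$ and the risk is finite, in agreement with \cite{KLV08}.
\item Formulas \eqref{Z}--\eqref{hhat} below are the Cameron-Martin formula and the RS filter of \cite{KLV}. There, positive $\mu$ is reached by analytic continuation, so we include a direct derivation. We do not use the closed equations printed in \cite{KLV} for $Z^{\wh}$, whose drift contains a superfluous factor $\det\Lambda$.
\end{enumerate}
\end{rem}

\paragraph{Proof of Proposition \ref{rep}}
Let $\Pg_0$ be the measure under which $X$ keeps its law and $Y$ is an independent Brownian motion. The likelihood ratio is $\mathcal E_t(X)$, where
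$$
\mathcal E_t(X)=\exp\Big\{\int_0^tA_sX_s\,dY_s-\frac12\int_0^tA_s^2X_s^2\,ds\Big\}.
$$
Given $h$, put $\zeta_t=\int_0^tx_s(A_s\,dY_s+\mu\Lambda_{12}(s)h_s\,ds)$ and $Z_t=\langle x_t,S_t^{-1}\zeta_t\rangle$. Fix $Y$ and weight the law of $X$ by $\mathcal E_t(X)\exp\{\frac\mu2\int_0^t\Lambda[X,h]\,ds\}$. Completing the square shows that the weighted measure has mass
$$
J_t=(\det S_t)^{-1/2}\exp\Big\{\frac12\langle\zeta_t,S_t^{-1}\zeta_t\rangle+\frac\mu2\int_0^t\Lambda_{22}h^2\,ds\Big\}.
$$
After normalization it is Gaussian with covariance $\langle x_s,S_t^{-1}x_{s'}\rangle$, and $X_t$ has mean $Z_t$ and variance $g_t$. It\^o's formula gives
\begin{align*}
d(S_t^{-1}\zeta_t)&=S_t^{-1}x_t\,(A\,dY+\mu\Lambda_{12}h\,dt-\beta Z\,dt),\\
d\langle\zeta_t,S_t^{-1}\zeta_t\rangle&=2Z(A\,dY+\mu\Lambda_{12}h\,dt)+(A^2g-\beta Z^2)\,dt ,
\end{align*}
and $d\ln\det S_t=\beta g\,dt$. Hence
\begin{equation}\label{Z}
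Z_t=\int_0^t\gamma(t,s)\big[\mu(\Lambda_{11}Z_s+\Lambda_{12}h_s)\,ds+A_s(dY_s-A_sZ_s\,ds)\big],
\end{equation}
\begin{equation}\label{CM}
\RR_\mu(h)=\Eg_0J_T=e^{\frac12\int_0^T\lambda g\,dt}\;\Eg_0\Big[\mathcal E_T(Z)\,e^{\frac\mu2\int_0^T\Lambda[Z,h]\,dt}\Big].
\end{equation}

With $c=-\Lambda_{12}/\Lambda_{22}$ we have
\begin{equation}\label{split}
\mu\Lambda[x,h]=\mu\Lambda_{22}(h-cx)^2+\delta x^2,\qquad \mu\Lambda_{22}c^2=\theta .
\end{equation}
The factor $e^{\delta_tx^2/2}$ moves the mean of $\mathcal N(Z_t,g_t)$ to $Z_t/(1-\delta_tg_t)$. Therefore the minimizer in \eqref{RS} is
\begin{equation}\label{hhat}
\wh_t=c_tZ_t/(1-\delta_tg_t).
\end{equation}
For $h=\wh$ we get $\mu(\Lambda_{11}Z+\Lambda_{12}\wh)=\delta uZ$ and $\mu\Lambda[Z,\wh]=\delta vZ^2$.

Now \eqref{Z} is a linear Volterra equation, so under $\Pg_0$ the process $Z$ is Gaussian with bounded variance. Novikov's condition, applied on short intervals, gives $\Eg_0\mathcal E_T(Z)=1$. Under $\mathcal E_T(Z)\,d\Pg_0$ the process $w=Y-\int AZ\,dt$ is a Brownian motion, and \eqref{Z} gives $(\delta_tv_t)^{1/2}Z_t=\int_0^t\TT(t,s)\,dw_s$. This centered Gaussian process has covariance $\TT\TT^*$, so \eqref{CM} yields the first assertion.

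For the second one, note that $\|\TT\|<1$ exactly when $\Xi\Xi^*-HH^*$ is positive definite. By \eqref{RVop},
\begin{equation}\label{HH}
HH^*=\delta^{1/2}(K+\gamma\lambda\gamma^*)\delta^{1/2}-\Gamma-\Gamma^*,
\end{equation}
and so $(I-\Gamma)(I-\Gamma)^*-HH^*=I-Q$. If $\alpha\le1/2$, then
\begin{equation}\label{uv}
1-\alpha\le u\le1,\qquad 1\le v\le1+\alpha^2 .
\end{equation}
Thus $\|\Xi\|\le1+\|\Gamma\|$ and $\|\Xi-(I-\Gamma)\|\le2\alpha(1+\|\Gamma\|)$. It follows that $\Xi\Xi^*-HH^*$ differs from $I-Q$ by at most $4\alpha(1+\|\Gamma\|)^2$ in norm. \qed

\medskip
To \emph{slow down} a model by a factor $\kappa$ means to replace $X_t,A_t,\Lambda_t,T$ by $\kappa^{-1/2}X_{t/\kappa}$, $A_{t/\kappa}$, $\Lambda_{t/\kappa}$, $\kappa T$.

\begin{cor}\label{slow}
\begin{enumerate}
\item If all $S_t$ are positive definite and $\|Q\|>1$, then for large $\kappa$ the slowed model satisfies $(C_\mu)$ and has $\RR_\mu(\wh)=\infty$.
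\item If $\nu\|\Lambda_{11}^{1/2}K\Lambda_{11}^{1/2}\|<1$, then all $S_t$ are positive definite for every $\mu\le\nu$. For large $\kappa$ the slowed model has $\RR_\nu(0)<\infty$, and $\nu$ is admissible for it.
\end{enumerate}
\end{cor}

\paragraph{Proof}
Slowing down replaces $S_t$ by $S_{t/\kappa}$. It conjugates $K$, $\gamma$ and the coefficients by one unitary map, and it divides $\alpha$ and $\sup_tK(t,t)$ by $\kappa$. So $(i)$ follows from Proposition \ref{rep}. The hypothesis of $(ii)$ is equivalent both to $\RR_\nu(0)<\infty$ and to $\|\nu\int_0^T\Lambda_{11}\,x_s\otimes x_s\,ds\|<1$, and $(ii)$ follows. \qed

\section{Bounds for the risk of the RS filter}\label{S3}

\subsection{Constant coefficients and signals of small variance}

Let the coefficients be constant, with $\theta\delta>0$. For $\sigma\ge0$ such that $1+\beta\sigma>0$, define
$$
\varphi(s)=\delta s+\frac{\theta\delta}{\beta^2}\big(1+\sqrt{1+\beta s}\big)^2,\qquad \Phi(\sigma)=\max_{0\le s\le\sigma}\varphi(s),
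$$
with $\Phi=\infty$ if $\beta=0$. Since $\Phi(0)=4\theta\delta/\beta^2$, condition \eqref{band} means $\Phi(0)>1$.

\begin{prop}\label{safe}
If $\Phi(\sigma)<1$, there is $\eps>0$, depending only on $A,\Lambda,\mu,\sigma$, with the following property. For every horizon and every signal with $\|K\|\le\sigma$ and $\sup_tK(t,t)\le\eps$, condition $(C_\mu)$ holds and $\RR_\mu(\wh)<\infty$.
\end{prop}

\paragraph{Proof}
We have $S_t\ge\min(1,1+\beta\sigma)I$, so $\alpha\le\lambda\eps/\min(1,1+\beta\sigma)$. By \eqref{RVop},
\begin{equation}\label{fact}
(I+\beta\gamma)(I+\beta\gamma)^*=I+\beta K .
\end{equation}
Let $f$ be a unit vector and $s=\langle f,Kf\rangle\in[0,\sigma]$. The triangle inequality gives
\begin{equation}\label{tri}
\|\gamma^*f\|\le(1+\sqrt{1+\beta s})/|\beta| .
\end{equation}
(Hassibi and Kailath \cite{HK} obtain a bound of this type for the Kalman filter.) Hence $\langle f,Qf\rangle\le\varphi(s)$, so $\|Q\|\le\Phi(\sigma)<1$. By \eqref{tri}, $\|\Gamma\|$ is also bounded independently of the signal and the horizon. Proposition \ref{rep} applies for small $\eps$. \qed

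\subsection{Signals of finite order}

\begin{prop}\label{order}
There is an absolute constant $C$ such that the following holds whenever $X$ has order at most $n$ $(n\ge1)$ and $\mu/r$ is admissible.
\begin{enumerate}
\item If $0<r\le1/(30n^2)$, then $\ln\RR_\mu(\wh)\le(1+Cn^2r)\ln\RR_\mu^*$.
\item If the coefficients are constant and $0<r\le1/(11n)$, then $\ln\RR_\mu(\wh)\le(1+Cnr)\ln\RR_\mu^*$.
\end{enumerate}
\end{prop}

The proof uses a time-varying form of the bound by twice the sum of the Hankel singular values (Enns \cite{enns}, Glover \cite{glover}). For $n=1$ it is the weighted Hardy inequality \cite{muck}, and matrix weights are studied in \cite{hardy}. We claim no priority for this tool, but prove the version we need.

\begin{lem}\label{hankel}
Let $M$ be a causal kernel, continuous on $\{s\le t\}$. If all its blocks have rank at most $n$ and norm at most $a$, then $\|M\|\le2na$.
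\end{lem}

\paragraph{Proof}
By density it suffices to bound $\langle f_2,Mf_1\rangle$ for step functions $f_1,f_2$ of unit norm which vanish nowhere. Put $m_i(t)=\int_0^tf_i^2$, and let $s(x)$ and $\tau(y)$ be the inverses of $m_1$ and $m_2$. Then
$$
\langle f_2,Mf_1\rangle=\iint_{s(x)<\tau(y)}\frac{M(\tau(y),s(x))}{f_2(\tau(y))\,f_1(s(x))}\,dx\,dy .
$$
Fix $z\in(0,2)$ and choose $t$ with $m_1(t)+m_2(t)=z$. On the segment $x+y=z$, the condition $s(x)<\tau(y)$ is equivalent to $s(x)<t<\tau(y)$. So on this segment we may insert the singular value decomposition $M(\tau,s)=\sum_{i\le n}a_i\phi_i(\tau)\psi_i(s)$ of the block at $t$, which holds pointwise by continuity. The functions $(\phi_i/f_2)\circ\tau$ and $(\psi_i/f_1)\circ s$ have unit norm. By the Cauchy-Schwarz inequality the integral in $x$ along the segment is at most $\sum a_i\le na$. It remains to integrate over $z$. \qed

\paragraph{Proof of Proposition \ref{order}}
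A superscript $0$ refers to the value $\mu=0$. Thus $g^0_t$ is the error variance of $\pi_t(X)=\Eg(X_t|\mathcal Y_t)$.

\medskip\noindent\emph{Step 1: consequences of admissibility.}
Consider the maps $f\mapsto\int fX\,dt$, $\int f\,d\widetilde B$, $\int f\,dY$ from $L^2[0,T]$ to the Gaussian space of $(X,\widetilde B)$, and let $\sX,\sB,\sY$ be their adjoints. Then
$$
\sX\sX^*=K,\qquad \sB\sB^*=I,\qquad \sX\sB^*=0,\qquad \sY=A\sX+\sB .
$$
Let $\Pi_t$ be the projection onto the span of $\{Y_s,\,s\le t\}$. We claim that $(C_\mu)$ holds and
\begin{equation}\label{adm}
g\ge g^0,\qquad \alpha\le r,\qquad \|\delta^{1/2}\sX\|^2\le r,\qquad \|P_t\lambda^{1/2}\sX(I-\Pi_t)\|^2\le r .
\end{equation}
Indeed, $S_t$ decreases with the risk parameter, so $g$ increases with it. Together with $(C_{\mu/r})$ this gives $(C_\mu)$ and the first two inequalities. The third follows from \eqref{split} and $\RR^*_{\mu/r}<\infty$. For the last one, $(C_{\mu/r})$ gives $\sX^*P_t\lambda\sX\le rS_t^0$, and the covariance of $X$ given $\mathcal Y_t$ is $\sX(I-\Pi_t)\sX^*=\sX(S_t^0)^{-1}\sX^*$.

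\medskip\noindent\emph{Step 2: identities and ranks.}
Put $F=I+\gamma\beta$ and $M=F^{-1}\gamma$, so that $F^{-1}=I-M\beta$. Define
$$
W=I+\lambda^{1/2}M\lambda^{1/2},\qquad \eta=\|\delta^{1/2}\gamma\lambda^{1/2}\|,
$$
\begin{equation}\label{E}
E=\lambda^{1/2}(F^{-1}\sX-MA\sB)=W\lambda^{1/2}\sX-\lambda^{1/2}MA\sY .
\end{equation}
Equation \eqref{RVop} gives
\begin{equation}\label{FK}
F^{-1}K=M+\gamma^*,\qquad F^{-1}K(F^*)^{-1}=M+M^*-M\beta M^* .
\end{equation}
Using the first expression in \eqref{E}, we obtain
\begin{equation}\label{id}
\sX E^*=(\gamma+M^*)\lambda^{1/2},\qquad \sY E^*=A\gamma\lambda^{1/2},\qquad WW^*=I+EE^* .
\end{equation}

Let $\mathcal V_t$ be the range of $P_t^\perp KP_t$. We have $K=\gamma F^*+\gamma^*$, and $F^*$ maps $L^2[0,t]$ onto itself. So the block of $\gamma$ at $t$ has range $\mathcal V_t$, and the same holds for $\gamma^0$. Let $\gamma'$ be $\gamma$ or $\gamma^0$, and let $b$ be a continuous function. If $f\in L^2[0,t]$ and $y=(I+\gamma'b)^{-1}\gamma f$, then
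$$
(I+\gamma'b)P_t^\perp y=P_t^\perp\gamma f-P_t^\perp\gamma'bP_ty\in\mathcal V_t .
$$
Hence the blocks of $(I+\gamma'b)^{-1}\gamma$ have rank at most $n$. This covers every use of Lemma \ref{hankel} below.

\medskip\noindent\emph{Step 3: estimates in case $(i)$.}
Put $U=I+A\gamma^0A$ and $V=U^{-1}\sY$. By \eqref{RVop} with $\mu=0$, $UU^*=I+AKA=\sY\sY^*$, so $VV^*=I$. Since $U^*$ maps $L^2[0,t]$ onto itself, $\Pi_t=V^*P_tV$.

The second expression in \eqref{E} and causality give $P_tE(I-\Pi_t)=P_tWP_t\lambda^{1/2}\sX(I-\Pi_t)$. Hence, by \eqref{adm},
\begin{equation}\label{Et}
\|P_tE(I-\Pi_t)\|\le\sqrt r\,\|W\| .
\end{equation}
By \eqref{id}, the operator $VE^*=A(I+\gamma^0A^2)^{-1}\gamma\lambda^{1/2}$ is causal. Its block at $t$ equals $P_t^\perp V(I-\Pi_t)E^*P_t$. Lemma \ref{hankel} and \eqref{Et} yield $\|VE^*\|\le2n\sqrt r\,\|W\|$. Using \eqref{Et} again at $t=T$,
$$
\|E\|^2\le\|EV^*\|^2+\|E(I-\Pi_T)\|^2\le\rho\|W\|^2=\rho(1+\|E\|^2),
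$$
where $\rho=(4n^2+1)r\le1/6$. Thus $\|E\|^2\le\rho/(1-\rho)$.

By \eqref{id}, $\delta^{1/2}\gamma\lambda^{1/2}$ is the causal part of $\delta^{1/2}\sX E^*$, so the two operators have the same blocks. A second application of Lemma \ref{hankel} gives
$$
\eta\le2n\sqrt r\,\|E\|\le\rho/\sqrt{1-\rho}<1/5 .
$$

\medskip\noindent\emph{Step 4: estimates in case $(ii)$.}
Let $\sigma=\|K\|$. Admissibility of $\mu/r$ gives $\delta\sigma\le r$ and $\lambda\sigma\le r(1+A^2\sigma)$, hence $\lambda\sigma/(1+\beta\sigma)\le r/(1-r)$. By \eqref{fact},
$$
\|F^{-1}K\|^2=\|K^2(I+\beta K)^{-1}\|=\sigma^2/(1+\beta\sigma).
$$
By \eqref{FK} and Lemma \ref{hankel}, both $\|\gamma\|$ and $\|M\|$ are at most $2n\sigma/\sqrt{1+\beta\sigma}$. Therefore
$$
\eta\le2nr/\sqrt{1-r}<1/5 .
$$
Moreover $\|M\|\le4n\sigma/(1+\beta\sigma)$. For $\beta\sigma\le3$ this follows from the preceding bound. For $\beta\sigma>3$ it follows from $M=(I-F^{-1})/\beta$ and $\|F^{-1}\|\le1$. So $\|W\|\le1+4nr/(1-r)$, and $\|E\|^2=\|W\|^2-1=O(nr)$.

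\medskip\noindent\emph{Step 5: comparison of the risks.}
Let $\eps=n^2r$ in case $(i)$ and $\eps=nr$ in case $(ii)$. In both cases $r\le1/10$, $\eta\le1/5$ and $r+\eta+\|E\|^2=O(\eps)$, with absolute constants. Since $\|\Gamma\|\le\eta$, \eqref{HH} and \eqref{uv} give
$$
\|H\|^2\le r+2\eta+\eta^2,\qquad \|\Xi^{-1}\|^2\le(1+r^2)/(1-\eta)^2 .
$$
So $\|\TT\|^2\le0.86$ and $\|\TT\|^2=O(\eps)$. As $-\ln\det(I-\TT\TT^*)\le\|\TT\|_2^2/(1-\|\TT\|^2)$, formula \eqref{risk} yields
\begin{equation}\label{a}
2\ln\RR_\mu(\wh)\le\int_0^T\lambda g\,dt+(1+O(\eps))\|H\|_2^2 .
\end{equation}

Put $I_1=\int_0^T\theta g^0\,dt$ and $I_2=\int_0^T\delta_tK(t,t)\,dt$. Use \eqref{RV} on the diagonal, then $g\ge g^0$ and the first identity in \eqref{id}:
\begin{equation}\label{b}
\|H\|_2^2=I_2-\int_0^T\delta g\,dt+\|\delta^{1/2}\gamma\lambda^{1/2}\|_2^2\le(1+\|E\|^2)I_2-\int_0^T\delta g^0\,dt .
\end{equation}

By \eqref{Z} with $\mu=0$, the operator $E_0=\lambda^{1/2}(\sX-M^0A\sY)$ represents the process $\lambda^{1/2}(X-\pi(X))$. So $\|E_0\|_2^2=\int_0^T\lambda g^0\,dt$. By \eqref{E}, $WE_0-E=R\sY$ for a causal Hilbert-Schmidt operator $R$. Since $\sY E^*$ is causal too, ${\rm tr}(R\sY E^*)=0$. Hence $\|E\|_2\le\|WE_0\|_2$. On the other hand $M(t,t)=g_t$, so the continuous kernel of $EE^*=WW^*-I$ is at least $\lambda_tg_t$ on the diagonal. By Mercer's theorem,
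\begin{equation}\label{c}
\int_0^T\lambda g\,dt\le\|E\|_2^2\le(1+\|E\|^2)\int_0^T\lambda g^0\,dt .
\end{equation}
As $g_t^0\le K(t,t)$, inequalities \eqref{a}--\eqref{c} give $2\ln\RR_\mu(\wh)\le(1+O(\eps))(I_1+I_2)$. Finally, Jensen's inequality and \eqref{split} give $2\ln\RR_\mu(h)\ge I_1+I_2$ for every $h$. \qed

\section{Breakdown of the RS filter: three examples}\label{S4}

By Corollary \ref{slow} we need models in which $\|Q\|>1$ although the signal is weak. They rest on the classical fact that a small operator can have a large causal part \cite{GK}.

For an integer $m$, put $p_j=100^{-j}$ and
$$
\phi(x)=\sum_{j=1}^m\frac{p_jx}{p_j^2+x^2}.
$$
For $x>0$ the terms are values of the unimodal function $1/(2\cosh y)$ along a progression of step $\ln100$. Comparing the sum with an integral gives
\begin{equation}\label{phi}
|\phi(x)|\le\frac12+\frac{\pi}{2\ln100}<0.85 .
\end{equation}

\subsection{A stationary signal}

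Write $\hat k(\omega)=\int_0^\infty k(\tau)e^{-i\omega\tau}d\tau$, and consider
$$
k_m(\tau)=2e^{-2|\tau|}+\sum_{j=1}^mp_je^{-p_j|\tau|}\sin|\tau| .
$$
Then
$$
\hat k_m(\omega)=\frac2{2+i\omega}+\sum_{j=1}^m\frac{p_j}{(p_j+i\omega)^2+1},
$$
$$
2\,{\rm Re}\,\hat k_m(\omega)=\frac8{4+\omega^2}+\phi(1-\omega)+\phi(1+\omega).
$$
For $0\le\omega\le2$ the three terms lie in $[1,2]$, $[-0.85,0.85]$ and $[0,1/99]$ respectively. For $\omega\ge2$ the sum of the last two has modulus at most $2/(99(\omega^2-1))$, which is less than the first. Consequently
\begin{equation}\label{km}
0\le2\,{\rm Re}\,\hat k_m\le2.9,\qquad -{\rm Im}\,\hat k_m(1)=\frac25+\sum_{j=1}^m\frac2{4+p_j^2}>\frac m2 .
\end{equation}
In particular $k_m$ is the covariance of a continuous stationary Gaussian process of order at most $2m+1$.

We also use a standard fact. Let $k$ be integrable, let $G$ be the causal operator with kernel $k(t-s)$ on $[0,T]$, and let $f_T(t)=T^{-1/2}e^{i\omega t}$. Then $\|G\|\le\int_0^\infty|k|$ and
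\begin{equation}\label{eig}
\big\|G^*f_T-\overline{\hat k(\omega)}f_T\big\|\to0\qquad(T\to\infty).
\end{equation}

\begin{prop}\label{exstat}
Take the coefficients \eqref{star} and $\mu=1/2$. For every $n\ge50$ there are a stationary signal of order at most $n$, a horizon $T$ and a number $r\le25/n$ such that $\mu/r$ is admissible, $\RR_{\mu/r}(0)<\infty$ and $\RR_\mu(\wh)=\infty$.
\end{prop}

\paragraph{Proof}
Let $m=\lfloor(n-1)/2\rfloor$, $r=12/m$ and $K(t,s)=\frac4mk_m(t-s)$. Here $\theta=\delta=1/2$ and $\beta=0$, so $\gamma$ is the causal part of $K$. By \eqref{km} and \eqref{eig}, $\|\gamma\|>2$ for large $T$, and then $\|Q\|\ge\|\gamma\|^2/4>1$. On the other hand $(\mu/r)\Lambda_{11}\|K\|\le11.6/12<1$. Corollary \ref{slow} with $\nu=\mu/r$ concludes the proof, since slowing down preserves stationarity and the order. \qed

\subsection{Signals just beyond the threshold}

The next statement is the converse of Proposition \ref{safe}. Only the boundary case $\Phi(\sigma)=1$ is left undecided.

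\begin{prop}\label{unsafe}
Let the coefficients be constant, with $\theta\delta>0$. Let $\sigma>0$ satisfy $1+\beta\sigma>0$ and $\Phi(\sigma)>1$. Then there are horizons and signals with $\|K\|\le\sigma$ and arbitrarily small $\sup_tK(t,t)$ for which $(C_\mu)$ holds and $\RR_\mu(\wh)=\infty$. Under \eqref{band} this applies to every small $\sigma>0$.
\end{prop}

\paragraph{Proof}
By Corollary \ref{slow} it suffices to obtain $\|K\|\le\sigma$ and $\|Q\|>1$. If $\beta=0$, take the covariance $\frac\sigma3k_m$ with $m$ and $T$ large, as above.

Let $\beta\ne0$. Choose $s\in[0,\sigma)$ with $\varphi(s)>1$, and put $a=\beta^{-1}\ln(1+\beta s)\ge0$. For small $\eps>0$, take $m>2\pi/(\eps|\beta|)$ and
$$
k(\tau)=\frac a{2\eps}e^{-|\tau|/\eps}+\eps k_m(\tau).
$$
By \eqref{km}, the corresponding operator $G$ satisfies $0\le G+G^*\le(a+3\eps)I$. We prescribe $\gamma$ first and deduce the covariance from it:
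$$
\gamma=\frac{e^{\beta G}-I}\beta,\qquad K=\gamma+\gamma^*+\beta\gamma\gamma^*=\frac{e^{\beta G}e^{\beta G^*}-I}\beta .
$$
For a unit vector $f$, the derivative of $y\mapsto\ln\|e^{yG^*}f\|^2$ lies in $[0,a+3\eps]$. So, for either sign of $\beta$ and for small $\eps$,
$$
0\le\langle f,Kf\rangle\le(e^{\beta(a+3\eps)}-1)/\beta\le\sigma .
$$
The kernel $K$ is Lipschitz, hence it is the covariance of a continuous Gaussian signal. By uniqueness, $\gamma$ is the solution of \eqref{RV} for this signal.

We have ${\rm Im}\,\hat k(0)=0$ and $-{\rm Im}\,\hat k(1)>\pi/|\beta|$. So $|\beta\,{\rm Im}\,\hat k(\omega)|=\pi$ for some $\omega\in(0,1)$. At this frequency $a/(1+\eps^2)\le2\,{\rm Re}\,\hat k(\omega)\le a+3\eps$. Therefore
$$
e^{\beta\hat k(\omega)}=-\sqrt{1+\beta s'},\qquad\text{where } s'\to s\text{ as }\eps\to0 .
$$
Fix $\eps$ so small that $\varphi(s')>1$. By \eqref{eig}, $e^{\beta G^*}f_T=-\sqrt{1+\beta s'}\,f_T+o(1)$ as $T\to\infty$. Hence $\langle f_T,Qf_T\rangle\to\varphi(s')>1$. \qed

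\begin{rem}
\begin{enumerate}
\item The risk-neutral filter $c\,\pi(X)$ can have finite risk where the RS filter does not. By \eqref{tri} with $\mu=0$, the covariance $A^2\gamma^0\gamma^{0*}$ of $\pi(X)$ has norm at most $4/A^2+o(1)$ as $\|K\|\to0$. So, by \eqref{split}, this filter has finite risk for all sufficiently small $\|K\|$ when $|A|>2\sqrt\theta$. If $\delta>\theta$, this is compatible with \eqref{band}.
\item Weak signals need long horizons. Fix $\mu$ and constant coefficients, and let $\|K\|$ and $\sup_tK(t,t)$ be at most a small $\eps$. By Matsaev's theorem \cite[Chapter III]{GK}, the causal part of a Hilbert-Schmidt operator with singular values $s_j$ has norm $O(\sum s_j/j)$. The singular values of $K$ are at most $\eps\min(1,T/j)$, so \eqref{fact} and \eqref{FK} give $\|\gamma\|=O(\eps\ln(2+T))$. By Proposition \ref{rep}, infinite risk then requires $\ln T\ge{\rm const}/\eps$.
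\end{enumerate}
\end{rem}

\subsection{Time-varying coefficients}

In the last example the signal is alternately observed and estimated.

\begin{prop}\label{exvar}
Let $\mu=1/2$. For every $n\ge222$ there are a signal of order at most $n$, periodic coefficients, a horizon $T$ and a number $r\le3500/n^2$ such that $\mu/r$ is admissible, $\RR_{\mu/r}(0)<\infty$ and $\RR_\mu(\wh)=\infty$.
\end{prop}

\paragraph{Proof}
Put $m=\lfloor n/2\rfloor-1$, $\eps=11/m\le0.1$, $b=5\eps^2$ and $r=7\eps^2\le3500/n^2$.

\medskip\noindent\emph{Step 1: a covariance matrix.}
The rational function
$$
f(z)=1+\frac6m\sum_{j=1}^m\frac{p_jz}{1-(1-p_j)z}
$$
has degree $m$, with $f(0)=1$ and $f(1)=7$. On the closed unit disc the $j$-th fraction has real part at least $-p_j$, so ${\rm Re}\,f\ge0.99$. At $z=e^{i\omega}$ the imaginary part of this fraction is $p_j\sin\omega/(p_j^2+(1-p_j)x^2)$, where $x=2|\sin(\omega/2)|\ge|\sin\omega|$. By \eqref{phi}, on the unit circle,
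\begin{equation}\label{f}
\max|f-\bar f|\le\frac{12\cdot0.85}{0.99\,m}\le\eps\min|f| .
\end{equation}

Let $\mathbf T(\psi)$ be the $N\times N$ Toeplitz matrix with symbol $\psi$. Let $\mathbf H(\psi)=(\psi_{j+k})_{0\le j<N,\,k\ge1}$ be the Hankel matrix of its Fourier coefficients. Put $\mathbf F=\mathbf T(f)$ and $\mathbf G=\mathbf T(1/f)$. Comparing entries gives the usual Toeplitz-Hankel identity
$$
\mathbf F\mathbf G^*=\mathbf T(f/\bar f)-\mathbf H(f)\mathbf H(1/f)^* .
$$
For analytic $\psi$ we have $\mathbf H(\psi)=\mathbf H(\psi-\bar\psi)$, so $\|\mathbf H(\psi)\|\le\max|\psi-\bar\psi|$. By \eqref{f} the Hankel product has norm at most $\eps^2$. Also $|f/\bar f-1|\le\eps$, and $0\le1-{\rm Re}(f/\bar f)\le\eps^2/2$ because $|f/\bar f|=1$. Hence $\mathbf F\mathbf G^*=I+\mathbf P+\mathbf J$, with $\mathbf P$ symmetric, $\mathbf J$ antisymmetric and
$$
\|\mathbf P\|\le1.5\,\eps^2,\qquad \|\mathbf J\|\le1.1\,\eps .
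$$

Put $\mathbf C=(\mathbf F+\mathbf G)/2$, $\mathbf S=(\mathbf F-\mathbf G)/2$ and
$$
\mathbf L=\begin{pmatrix}\sqrt2\,\mathbf C&\sqrt2\,\mathbf S\\ \sqrt{1-b}\,\mathbf S&\sqrt{1-b}\,\mathbf C\end{pmatrix},\qquad
\mathbf D=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
$$
Since $\mathbf C\mathbf C^*-\mathbf S\mathbf S^*=I+\mathbf P$ and $\mathbf S\mathbf C^*-\mathbf C\mathbf S^*=\mathbf J$,
$$
\mathbf K:=\mathbf L\mathbf D\mathbf L^*-\mathbf D=
\begin{pmatrix}I+2\mathbf P&-\sqrt{2(1-b)}\,\mathbf J\\ \sqrt{2(1-b)}\,\mathbf J&bI-(1-b)\mathbf P\end{pmatrix}.
$$
This matrix is positive definite, because $(1-3\eps^2)\cdot3.5\,\eps^2>2(1.1\,\eps)^2$. Its lower right $N\times N$ corner has norm at most $6.5\,\eps^2<r$.

Now interlace the indices, numbering the first group $1,3,\dots,2N-1$ and the second $2,4,\dots,2N$. The matrices $\mathbf C-I$ and $\mathbf S$ are strictly lower triangular, so $\mathbf L$ becomes lower triangular. The diagonal entries $\ell_j$ of $\mathbf L$ and $D_j$ of $\mathbf D$ satisfy $(\ell_j^2,D_j)=(2,1)$ for odd $j$ and $(\ell_j^2,D_j)=(1-b,-1)$ for even $j$.

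\medskip\noindent\emph{Step 2: the model.}
Let $T=2N$, and let $\psi_j$ be a continuous function of unit $L^2$ norm supported in $[j-\frac23,j-\frac13]$. Let $\chi$ be continuous and $2$-periodic with values in $[0,1]$, equal to $0$ on these intervals for odd $j$ and to $1$ for even $j$. With $\xi\sim\mathcal N(0,\mathbf K)$, take
$$
X_t=\sum_j\xi_j\psi_j(t),\qquad A=1-\chi,\qquad \Lambda=\begin{pmatrix}2\chi^2&-\chi\\-\chi&1\end{pmatrix}.
$$
Then $\theta=\delta=\chi^2/2$, and $\beta=D_j$ on the support of $\psi_j$. The bound on the lower right corner of $\mathbf K$ gives
\begin{equation}\label{zero}
(\mu/r)\|\Lambda_{11}^{1/2}K\Lambda_{11}^{1/2}\|<1 .
\end{equation}

We check the order. By Kronecker's theorem, the Hankel matrix of a rational function of degree $m$ has rank at most $m$. So the submatrices of $\mathbf F$ and of $\mathbf G$ with rows $>i$ and columns $\le i$ have rank at most $m$. Before interlacing, and up to a scaling of rows, $\mathbf L$ equals
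$\left(\begin{smallmatrix}\mathbf F&\mathbf F\\ \mathbf F&\mathbf F\end{smallmatrix}\right)+\left(\begin{smallmatrix}\mathbf G&-\mathbf G\\ -\mathbf G&\mathbf G\end{smallmatrix}\right)$.
Hence, after interlacing, its submatrix with rows $>2i$ and columns $\le2i$ has rank at most $2m$. By triangularity the same is true for $\mathbf K$. The block of $K$ at a time $t\in[2i-2,2i]$ involves only two further rows. Thus $X$ has order at most $2m+2\le n$.

\medskip\noindent\emph{Step 3: the kernel $\gamma$.}
For $j\ge k$ put $c_{jk}=D_k(\ell_k\mathbf L_{jk}-\mathbf 1_{j=k})$. We claim that, for $s\le t$ with $t\in[j-1,j]$ and $s\in[k-1,k]$,
$$
\gamma(t,s)=\frac{c_{jk}\,\psi_j(t)\psi_k(s)}{1+(\ell_k^2-1)\int_0^s\psi_k^2}\,.
$$
Indeed, $D_kc_{kk}=\ell_k^2-1$ and $\int_0^y(1+xz)^{-2}dz=y/(1+xy)$. So for this kernel the left side of \eqref{RV} equals $\psi_j(t)\psi_k(s)$ times
$$
c_{jk}+\sum_{i<k}\frac{D_ic_{ji}c_{ki}}{\ell_i^2}=\sum_{i\le k}\mathbf L_{ji}D_i\mathbf L_{ki}-D_k\mathbf 1_{j=k}=\mathbf K_{jk}.
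$$
The claim follows by uniqueness.

The matrix $(\langle\psi_{2j},\gamma\psi_{2k}\rangle)_{j,k}$ is therefore $-(1-b)w_1(\mathbf C-I)+w_2I$, where
$$
w_1=\int_0^1\frac{dz}{1-bz}\ge1,\qquad w_2=b\int_0^1\frac{1-z}{1-bz}\,dz\in[0,b].
$$
As $N\to\infty$, $\|\mathbf C-I\|$ tends to the maximum modulus of its symbol, which is at least $\frac12(7+\frac17)-1=\frac{18}7$. Since $b\le0.05$, the above matrix has norm greater than $2$ for large $N$. Hence $\|Q\|\ge\|\delta^{1/2}\gamma\theta^{1/2}\|^2>1$. In view of \eqref{zero}, Corollary \ref{slow} with $\nu=\mu/r$ completes the proof. \qed

\end{document}
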